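# Worst-Case Behavior of Adversarial Weak Supervision Under an Unknown Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial weak supervision turns rules-of-thumb and estimates of their accuracies into label probabilities that are minimax optimal for one chosen loss. These probabilities are then used under other losses. An and Dasgupta observed that the log-loss solution also does well under 0-1 loss and the Brier score. We determine how far this kind of transfer can go. On $n$ points with $k$ classes, we ask for the smallest factor within which a single prediction can always be minimax for all proper losses. For two classes the answer is $\Theta(\sqrt{\log n/\log\log n})$. The lower bound holds with exactly known accuracies, and it survives any monotone recalibration made after the loss is revealed. For every $k\ge3$ the answer is $\Theta(k\sqrt n)$. The log-loss solution itself is within a factor 3 for 0-1 loss and 4 for the Brier score, but it can be off by $2^{\Omega(n)}$ for cost-sensitive classification.

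## 1 Introduction

Suppose we must label $n$ points with classes from $[k]$. We have $p$ rules-of-thumb, which may abstain, and an interval containing the accuracy of each. This information confines the true label probabilities to a polytope $P$.

The Balsubramani-Freund (BF) method predicts so as to minimize the largest loss over $P$. An and Dasgupta (2024) analyze it under log loss. They show that its prediction $g^{bf}$ is the maximum entropy element of $P$, and that it is consistent as the intervals shrink. They also score $g^{bf}$ by 0-1 loss and the Brier score on ten datasets, and infer that it remains good under losses it was not designed for.

This last property matters because a labeled dataset is usually made once and used many times. Each user has their own costs and acts as though the published probabilities were correct. Any such user is described by a proper loss. If the true probabilities were known, publishing them would be optimal for all users at once. With only $P$ known, different losses call for different predictions. We ask how close one prediction can come to serving them all.

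Call the *ratio* of a prediction the largest factor, over all proper losses, by which its worst-case loss exceeds the minimax value. We prove the following.

1. (0-1 loss and Brier score) Every element of $P$, including $g^{bf}$, is minimax within factors 3 and 4 for these two losses.
2. (Failure of BF) The ratio of $g^{bf}$ can be $2^{\Omega(n)}$.
3. (Two classes) Every instance has a prediction with ratio $O(\sqrt{\log n/\log\log n})$, and on some instances no prediction does better.
4. (Recalibration) That lower bound holds for exact accuracies and class frequencies, even if the user may apply any monotone map to the prediction.
5. (Three or more classes) Every instance has a prediction with ratio at most $k\sqrt n$. For every $k\ge3$ this is optimal up to a factor 48.

The lower bounds apply to every label model, whether adversarial or probabilistic, and regardless of running time.

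## 2 Related Work

The game was introduced for 0-1 loss by Balsubramani and Freund (2015). Balsubramani and Freund (2016) solve it for a wide class of binary losses, one loss at a time. Álvarez et al. (2025) extend the log-loss method to general labeling functions and give confidence intervals for label probabilities. Grünwald and Dawid (2004) relate such games to the maximization of a generalized entropy, and show by example that the solution changes with the loss.

The closest earlier statement we know is due to Fröhlich and Williamson (2024). They show that a forecast which differs from the full set of plausible distributions, up to closed convex hull, is strictly suboptimal for some loss. That result rules out exact optimality without measuring the gap. We know of no earlier bounds on the growth of the best ratio.

Omnipredictors (Gopalan et al., 2022) serve many losses at once, but they are learned from labeled samples and compete with a hypothesis class on a single distribution. Kiyani et al. (2025) show that trusting a forecast is minimax optimal when the plausible distributions are those for which it is decision calibrated. In our problem the plausible set is fixed before the forecast is chosen.

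Goel and Meyerson (2006) approximately maximize all symmetric concave functions over a convex set. Generalized entropies are such functions. However, nearly maximizing them does not control worst-case loss, as Appendix B shows.

We borrow three tools:

- the decomposition of a binary proper loss into threshold losses (Schervish, 1989);
- the doubling method for building nested solutions, as in incremental medians (Chrobak et al., 2008);
- John's (1948) ellipsoid, in the axis-aligned form used by Goemans et al. (2009).

We prove the versions we need.

## 3 Setup

The points are $1,\dots,n$. A *labeling* or *prediction* is an element of $\Delta_k^n$, and $z_{iy}$ is the probability of class $y$ at point $i$. A rule is a map $h\colon[n]\to[k]\cup\{?\}$. After multiplying by the number of points on which $h$ predicts, an interval for its accuracy becomes a constraint

$$\alpha\ \le \sum_{i:\,h(i)\neq ?} z_{i,h(i)}\ \le\ \beta. \tag{1}$$

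An interval for a class frequency is the case of a constant rule. Intervals may be vacuous.

An *instance* is a finite list of such constraints whose solution set $P\subseteq\Delta_k^n$ is nonempty. It is *exact* if every accuracy and class frequency is given as a single number. This is the case $\epsilon=\vec 0$ of An and Dasgupta.

A *proper loss* is a map $\ell\colon\Delta_k\to[0,\infty]^k$ such that $u\cdot\ell(u)\le u\cdot\ell(u')$ for all $u,u'$, where $0\cdot\infty=0$. Sums of proper losses are proper. Any finite set of nonnegative cost vectors, called *actions*, gives a proper loss: let $\ell(u)$ be an action of least expected cost under $u$.

When $k=2$ we call the classes 0 and 1. Then $z_i$ denotes the probability of class 1, and $z(A)=\sum_{i\in A}z_i$. The *threshold loss* with costs $(\alpha,\beta)$ *flags* a point when its predicted odds $g_i/(1-g_i)$ exceed $\alpha/\beta$. It charges $\alpha$ for a flagged point of class 0 and $\beta$ for an unflagged point of class 1. It is proper.

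## 4 An Adversarial Approach for All Losses

For a proper loss $\ell$, write

$$L_\ell(z,g)=\sum_{i=1}^n z_i\cdot\ell(g_i),\qquad W_\ell(g)=\max_{z\in P}L_\ell(z,g),\qquad V_\ell=\inf_{g\in\Delta_k^n}W_\ell(g).$$

The ratio $\rho_P(g)$ is the least $\rho\ge1$ such that $W_\ell(g)\le\rho V_\ell$ for every proper $\ell$, and is infinite if there is none. The best guarantee that any label model can offer is

$$\rho(n,k)=\sup_P\ \inf_{g\in\Delta_k^n}\rho_P(g),$$

where $P$ ranges over instances with $n$ points and $k$ classes.

**Theorem 1.** *As $n\to\infty$,*

$$\rho(n,2)=\Theta\left(\sqrt{\frac{\log n}{\log\log n}}\right).$$

*For all $k\ge3$ and $n\ge36$,*

$$\frac{k\sqrt n}{48}\le\rho(n,k)\le k\sqrt n.$$

This follows from Theorems 4–7. We describe the ideas below and give complete proofs in the Appendix.

## 5 Analysis of BF Under Other Losses

We use one fact about BF: $g^{bf}$ maximizes $-z\cdot\log z$ over $P$ (An and Dasgupta, 2024, Theorem 1).

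### 5.1 BF is Nearly Minimax for 0-1 Loss and the Brier Score

**Lemma 2.** *If $g\in P$, then $W_\ell(g)\le3V_\ell$ for the 0-1 loss of the most probable class, and $W_\ell(g)\le4V_\ell$ for the Brier score.*

This is a worst-case counterpart of the experiments mentioned above. Its proof uses only the convexity of $P$.

### 5.2 BF Can Be Exponentially Far from Minimax

**Lemma 3.** *For every $p\ge1$ there is a binary instance with $p$ rules and $n=3p+1$ points on which $\rho_P(g^{bf})\ge2^p/n$.*

In the example, all rules have accuracy $3/4$ and agree on one shared point. BF becomes exponentially confident there, although the accuracies allow every rule to be wrong on that point.

## 6 Two Classes

### 6.1 No Ordering of the Points Suits Every Loss

**Theorem 4.** *Let $q$ be prime and $n\ge(8q)^{2q^2+1}$. There are an exact binary instance with $n$ points and $O(q^5\log q)$ rules, and $q^2$ bounded proper losses with $V_\ell\le3$, that have the following property. For every prediction $g$, one of these losses satisfies*

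$$W_\ell(\phi\circ g)\ge q/8\quad\text{for all nondecreasing }\phi\colon[0,1]\to[0,1].$$

By Bertrand's postulate we can take $q=\Theta(\sqrt{\log n/\log\log n})$. This gives the binary lower bound in Theorem 1, with $O(\log^{5/2}n)$ rules.

The instance has $q^2$ scales, indexed by the elements of the plane $\mathbb F_q^2$. Each scale contains $q$ blocks of points. Each loss corresponds to a line, and needs its own block to be ranked early at every scale on that line. Any one ordering puts a typical line's blocks about halfway down.

### 6.2 The Lower Bound is Attained

**Theorem 5.** *Every binary instance has a prediction $g$ with $\rho_P(g)=O(\sqrt{\log n/\log\log n})$.*

By the minimax theorem, it is essentially enough to face a known distribution over labelings. We measure a set of unflagged points by the root mean square of its class 1 mass. We then build a prediction from sets that are optimal for this measure and whose size limits are powers of $K$. There are about $\log_K n$ of them, and Cauchy-Schwarz charges only the square root of that number. A second family of sets ensures that the coarse spacing costs an additive $O(K^2)$. Taking $K\approx(\log n)^{1/5}$ gives the bound.

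## 7 Three or More Classes

### 7.1 An Ellipsoid Gives a General Upper Bound

Let $\Omega$ be the set of pairs $(i,y)$ for which $z_{iy}>0$ for some $z\in P$. Write $z^2$ for the coordinatewise square.

**Theorem 6.** *Let $u$ maximize $\sum_{(i,y)\in\Omega}\log u_{iy}$ over $\operatorname{conv}\{z^2:z\in P\}$. The prediction $g_{iy}\propto\sqrt{u_{iy}}$ has $\rho_P(g)\le k\sqrt n$.*

### 7.2 A Third Class Makes the Bound Tight

**Theorem 7.** *For $k\ge3$ and $n\ge36$ there is an instance on which every prediction has ratio at least $k\sqrt n/48$.*

*If also $k\ge4\log_2n$, the bound $k\sqrt n/(12\log_2n)$ holds with an instance and losses whose nonzero interval endpoints and costs lie between $1/\mathrm{poly}(n,k)$ and $\mathrm{poly}(n,k)$.*

A loss is the same function at every point. With three classes, however, one class can become rarer along a sequence of points while another becomes more common. A loss can then single out any one point of the sequence. The losses that single out one point demand a different prediction from a loss that attends to all of them.

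## 8 Discussion

The minimax optimality of BF transfers to the two other losses on which it was tested. It does not transfer to proper losses in general, and no replacement for BF achieves a constant ratio. Theorem 4 also shows that better accuracy estimates do not remove the gap, since its accuracies are already exact. Users who need the minimax value for their own loss should be given $P$ along with the labels.

These are worst-case results, and the hard losses have very unequal costs. In Theorem 4 the costs differ by factors polynomial in $n$. For fixed $k\ge3$, Theorem 7 uses exponentially small probabilities and exponentially unequal costs. Lemma 3 and Theorem 7 leave the class frequencies unconstrained.

Two questions remain open. One is the best ratio for fixed $k\ge3$ when all numbers are polynomially bounded. The other is whether the prediction of Theorem 5 can be found efficiently, since our proof shows only that it exists.

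---

# Appendix

## A Appendix Overview

The proofs appear in the following order. Symbols introduced in a section are local to it.

- Section B proves Lemmas 2 and 3, on BF.
- Section C proves Theorem 4, the binary lower bound.
- Section D proves Theorem 5, the binary upper bound.
- Section E proves Theorem 6, the general upper bound.
- Section F proves Theorem 7, the lower bound for $k\ge3$.

## B BF Under Other Losses (Lemmas 2 and 3)

Let $H_\ell(u)=u\cdot\ell(u)$ be the generalized entropy. Properness gives $V_\ell\ge\sum_iH_\ell(\bar z_i)$ for every $\bar z\in P$.

*Proof of Lemma 2.* Fix $z\in P$.

For 0-1 loss, take $\bar z=(z+2g)/3\in P$. Let $y$ be the class chosen from $g_i$, so the loss at $i$ is $1-z_{iy}$. We have $1-\bar z_{iy}\ge(1-z_{iy})/3$. Any other class $y'$ has $g_{iy'}\le1/2$, so $1-\bar z_{iy'}\ge1/3$. Hence

$$H_\ell(\bar z_i)=1-\max_{y'}\bar z_{iy'}\ge(1-z_{iy})/3.$$

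For the Brier score $\ell_y(u)=\|u-e_y\|^2$, take $\bar z=(z+g)/2\in P$. Here $H_\ell(u)=1-\|u\|^2$, so

$$4H_\ell(\bar z_i)=2H_\ell(z_i)+2H_\ell(g_i)+\|z_i-g_i\|^2\ge H_\ell(z_i)+\|z_i-g_i\|^2=z_i\cdot\ell(g_i).$$

In both cases, sum over $i$. ∎

*Proof of Lemma 3.* Split the points into point 1 and $p$ triples $A_1,\dots,A_p$. Rule $j$ predicts class 0 on $A_j\cup\{1\}$, abstains elsewhere, and has accuracy exactly $3/4$. Thus $P$ is defined by $z_1+z(A_j)=1$ for all $j$.

Write $g=g^{bf}$. By strict concavity of entropy, $g$ equals $a=(1-g_1)/3$ on every triple. The derivative of the total entropy with respect to $g_1$ is

$$\log\frac{1-g_1}{g_1}-p\log\frac{1-a}{a}.$$

It tends to $+\infty$ at $0$ and to $-\infty$ at $1$, so it vanishes at the maximizer. Since $a<1/3$, we get $g_1/(1-g_1)<2^{-p}$.

Take the threshold loss with costs $(2^{-p},1)$. BF does not flag point 1. The labeling with $z_1=1$ and all other coordinates zero lies in $P$, so $W_\ell(g)\ge1$. Flagging every point shows $V_\ell\le n2^{-p}$. ∎

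In this example $a\in[2/9,1/3]$. Every nonnegative concave $H$ on $[0,1]$ therefore has $H(a)\ge\frac29\sup H$. Since $3p\ge3n/4$, the prediction $g^{bf}$ maximizes every generalized entropy within a factor 6, despite its exponential ratio.

## C The Binary Lower Bound (Theorem 4)

### C.1 The Instance

Let $M=q^2$, and number the elements of $\mathbb F_q^2$ as $s=1,\dots,M$. We call them *scales*. The letters $I,J$ denote the $q^2$ nonvertical lines. Each line contains $q$ scales, each scale lies on $q$ lines, and two lines share at most one scale.

Let $K$ be the power of two with $4q\le K<8q$. Create disjoint blocks of points:

- a block $B_{s,I}$ of size $n_s=K^{M+s}$ for each pair with $s\in I$;
- a block $E_0$ of size $K^M$.

Put $E_s=\bigcup_{I\ni s}B_{s,I}$. The blocks use at most $K^{2M+1}\le n$ points. One rule fixes $z_i=0$ on all remaining points.

For disjoint sets $A,A'$, consider the rule that predicts 1 on $A$, predicts 0 on $A'$, and otherwise abstains. Its exact accuracy specifies $z(A)-z(A')$. We can therefore impose the following equations.

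1. Halve $B_{s,I}$ repeatedly, keeping one half each time, until a set $B^\circ_{s,I}$ of size $K^{2s}$ remains. At each step require the two halves to have equal mass under $z$.
2. For each line $I$, require the masses $z(B^\circ_{s,I})$, $s\in I$, to be equal. Call their common value $\lambda_I$.
3. Require $\sum_I\lambda_I=1$, using one set $B^\circ_{s,I}$ from each line.
4. Fix the class frequencies by $z([n])=K^M$.

There are $O(q^3M\log K)=O(q^5\log q)$ rules. Every $z\in P$ satisfies

$$z(B_{s,I})=\lambda_IK^{M-s}. \tag{2}$$

For each line $I$, define $z^I$ to be $K^{-2s}$ on $B_{s,I}$ for $s\in I$, to be $1-\sum_{s\in I}K^{-s}$ on $E_0$, and to be zero elsewhere. It satisfies all the equations, with $\lambda_I=1$. So $z^I\in P$.

Let $\ell^s$ be the threshold loss with costs

$$\alpha_s=\frac1{qn_s},\qquad\beta_s=K^{s-M}.$$

Its odds threshold is $t_s=K^{-2s}/q$. The losses in the theorem are $\ell^I=\sum_{s\in I}\ell^s$.

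### C.2 Each Loss Has Small Minimax Value

Fix $I$. For $s\in I$ let

$$T_s=E_0\cup\dots\cup E_{s-1}\cup B_{s,I}.$$

These sets increase with $s$. Give a point odds $2t_s$, where $s$ is the least element of $I$ such that $T_s$ contains it. Give it odds 0 if there is no such $s$. Then $\ell^s$ flags exactly $T_s$ for each $s\in I$.

Since $q/(K-1)\le1/3$, we have $|T_s|\le\frac43n_s$. So flagged points cost at most $\sum_{s\in I}\alpha_s|T_s|\le4/3$.

By (2), unflagged points cost

$$\sum_{s\in I}\Bigg(\sum_{J\ni s,\ J\ne I}\lambda_J+\sum_{a>s}K^{s-a}\sum_{J\ni a}\lambda_J\Bigg)\le1+\frac q{K-1}\le\frac43.$$

Here we used that each $J\neq I$ meets $I$ at most once. Hence $V_{\ell^I}\le8/3$.

### C.3 Every Prediction Fails on Some Line

Fix $g$. Sort $E_s$ by the values of $g$, breaking ties arbitrarily, and let $Q_s$ be the lower half. Fix a nondecreasing $\phi$ and a pair $s\in I$. We bound $L_{\ell^s}(z^I,\phi\circ g)$ from below.

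Suppose some point of $Q_s$ is flagged. Then the whole upper half of $E_s$ is flagged. Since $z^I\le1/2$ on $E_s$, the loss is at least $\alpha_s\cdot\frac{qn_s}2\cdot\frac12=\frac14$.

Otherwise the loss is at least $\beta_sK^{-2s}|Q_s\cap B_{s,I}|=|Q_s\cap B_{s,I}|/n_s$.

Combining the cases, for every $\phi$,

$$W_{\ell^I}(\phi\circ g)\ge\sum_{s\in I}\frac{|Q_s\cap B_{s,I}|}{4n_s}.$$

The right side does not depend on $\phi$. Its sum over the $q^2$ lines is $\sum_s|Q_s|/(4n_s)=q^3/8$. So it is at least $q/8$ for some line. ∎

## D The Binary Upper Bound (Theorem 5)

We begin with a reduction. If $z_i=0$ throughout $P$, or $z_i=1$ throughout $P$, predict that value. By properness this is optimal at $i$ for every loss.

Fix $z^\circ\in P$, and divide the other points according to whether $z_i^\circ\le1/2$. Losses are nonnegative, so the minimax value on either part is at most $V_\ell$. A ratio $\rho$ on each part therefore gives a ratio of at most $2\rho+1$ overall.

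By the symmetry between the classes, it suffices to treat a nonempty set $X$ such that:

- $z^\circ_i\le1/2$ for each $i\in X$;
- for each $i\in X$, some $z\in P$ has $z_i>0$.

For the rest of this section, losses are summed over $X$ only, and $\overline T$ means $X\setminus T$. Call a proper loss *normalized* if some prediction has worst-case loss at most 1. By rescaling, it suffices to bound $W_\ell(g)$ for normalized losses.

### D.1 Decomposing a Loss into Layers

**Lemma 8.** *Let $\ell$ be normalized. On $(0,1)$, both coordinates of $\ell$ are finite, $\ell_0$ is nondecreasing, and $\ell_1$ is nonincreasing.*

*Let $g\in(0,1)^X$ have odds $r_i=g_i/(1-g_i)$. There are finitely many triples $(w_c,t_c,T_c)$, called layers, with $w_c>0$, $t_c\ge0$, and the sets $T_c\subseteq X$ totally ordered by inclusion, such that for all $z\in P$,*

$$\sum_cw_ct_c|T_c|\le2,\qquad\sum_cw_c\,z(\overline{T_c})\le1, \tag{3}$$

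$$L_\ell(z,g)\le1+\sum_cw_ct_c\,|\{r\ge t_c\}|+\sum_cw_c\,z(\{r\le t_c\}). \tag{4}$$

*Proof.* Choose $g'$ with $W_\ell(g')\le1$. Each class has positive probability at each $i\in X$ under some labeling in $P$. So $\ell(g_i')$ is finite. Comparing with this vector, properness shows that $\ell$ is finite on $(0,1)$.

Suppose $\ell$ is finite at $u<u'$. Put $f=\ell_0(u')-\ell_0(u)$ and $w=\ell_1(u)-\ell_1(u')$. Properness gives

$$(1-u)f\ge uw,\qquad(1-u')f\le u'w. \tag{5}$$

Eliminating $w$ gives $(u'-u)f\ge0$. So $f\ge0$, and then $w\ge0$. This proves the monotonicity claims.

List the values taken by $g$ and $g'$ as $u_0<\dots<u_m$. Let $f_c,w_c$ be the increments for the pair $u_{c-1}<u_c$. For $v=g$ or $v=g'$, telescoping gives

$$L_\ell(z,v)=b(z)+\sum_c\Bigg(f_c\sum_{i:\,v_i\ge u_c}(1-z_i)+w_c\,z(\{v<u_c\})\Bigg),$$

where $b(z)=\sum_i\big[(1-z_i)\ell_0(u_0)+z_i\ell_1(u_m)\big]$. All terms are nonnegative, so taking $v=g'$ shows $b(z)\le1$.

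If $w_c=0$, then (5) gives $f_c=0$ or $u_c=1$. In either case the term $c$ vanishes for $v=g$, and we discard it. For the other indices put $t_c=f_c/w_c$ and $T_c=\{g'\ge u_c\}$. The identity for $v=g'$ gives (3), with $z=z^\circ$ used for the first inequality.

Finally, (5) shows that $g_i\ge u_c$ implies $r_i\ge t_c$, and that $g_i\le u_{c-1}$ implies $r_i\le t_c$. This gives (4). ∎

### D.2 A Prediction Against a Known Distribution

Fix an integer $K\ge2$ and put $M=\lceil\log_Kn\rceil+1$. Let $Z$ be the finite set of vertices of $P$.

**Lemma 9.** *Let $\mu$ be a distribution with full support on $Z$. There are $g^\mu\in(0,1)^X$ and $\xi\colon Z\to[0,\infty)$ with $\mathbb E_\mu\xi\le\sqrt M$ such that, for all normalized $\ell$ and all $z\in Z$,*

$$L_\ell(z,g^\mu)\le1+10K+2K^2+10\sqrt M+6\xi(z).$$

*Proof.* **The prediction.** Define

$$N(A)=\sqrt{\mathbb E_\mu\,z(A)^2},\qquad\nu(\sigma)=\min_{|T|\le\sigma}N(\overline T).$$

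Note that $N(A)>0$ for nonempty $A\subseteq X$.

Start with $\sigma_0=0$ and write $\nu_j=\nu(\sigma_j)$. While $\nu_j>0$, let $\sigma_{j+1}$ be the least of $1,K,K^2,\dots$ with $\nu(\sigma_{j+1})\le\nu_j/2$. The $\sigma_j$ increase strictly, and the process ends with $\nu_J=0$ for some $1\le J\le M$.

Let $S_j$ attain $\nu(\sigma_j)$. Then $S_0=\emptyset$ and $S_J=X$. Define decreasing thresholds by

$$\tau_0=\infty,\qquad\tau_j=\nu_{j-1}/\sigma_j\quad(1\le j\le J),\qquad\tau_{J+1}=0.$$

For $0\le j<J$, let $U_j$ be a set of least size such that

$$\max_{z\in P}z(\overline{U_j})\le K\nu_j.$$

Call $j$ *active* if $1\le|U_j|\le\sigma_{j+1}$, and in that case put $\theta_j=\min(\tau_j,\nu_j/|U_j|)$. The prediction $g^\mu$ has odds

$$r_i=\max\big(\{\tau_j:i\in S_j\}\cup\{\theta_j:j\text{ active},\ i\in U_j\}\big).$$

These odds are finite and at least $\tau_J>0$. Finally, put

$$\xi_j(z)=z(\overline{S_j})/\nu_j\quad(0\le j<J),\qquad\xi=\Big(\sum_{j<J}\xi_j^2\Big)^{1/2}.$$

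Since $\mathbb E_\mu\xi_j^2=1$, we have $\mathbb E_\mu\xi\le\sqrt M$.

**Two facts.** Fix a normalized $\ell$ and take its layers from Lemma 8. For a set $G$ of layers, write $w(G)=\sum_{c\in G}w_c$. For $0\le j<J$, call a layer $c$ *$j$-heavy* if $N(\overline{T_c})>\nu_j/2$.

*(i) If $c$ is not $j$-heavy, then $\sigma_{j+1}\le K|T_c|$.*

Indeed, $T_c$ is nonempty because $N(X)\ge\nu_j$. Round $|T_c|$ up to a power of $K$. The result is at most $K|T_c|$, and $\nu$ is at most $\nu_j/2$ there. So the result is at least $\sigma_{j+1}$.

*(ii) If $G_0,\dots,G_{J-1}$ are disjoint and $G_j$ consists of $j$-heavy layers, then*

$$\sum_j\big(w(G_j)\nu_j\big)^2\le4,\qquad\text{and hence}\qquad\sum_jw(G_j)\nu_j\le2\sqrt M.$$

To see this, omit the empty groups, and let $A_j$ be the smallest of the nested sets $\overline{T_c}$, $c\in G_j$. By (3), $\sum_jw(G_j)z(A_j)\le1$ for every $z\in P$. The squares of these terms also sum to at most 1. Take the expectation under $\mu$ and use $N(A_j)>\nu_j/2$.

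**The first sum in (4).** Ignore layers with $t_c=0$. Assign each other layer the index $j\in\{0,\dots,J\}$ with $\tau_{j+1}<t_c\le\tau_j$.

A point with $r_i\ge t_c$ lies in some $S_a$ with $a\le j$, or in some active $U_a$ with $a\le j$ and $\theta_a\ge t_c$. These sets $S_a$ have total size at most $2\sigma_j$. So do the active $U_a$ with $a<j$. If $U_j$ is needed, then $t_c|U_j|\le\nu_j$. Therefore

$$t_c|\{r\ge t_c\}|\le4t_c\sigma_j+\nu_j.$$

The term $\nu_j$ vanishes for $j=J$. For $j<J$, if $c$ is not $j$-heavy, then (i) gives $\nu_j=\tau_{j+1}\sigma_{j+1}\le Kt_c|T_c|$. Apply (3) to these layers and (ii) to the others. This gives $\sum_cw_c\nu_j\le2K+2\sqrt M$.

The term $t_c\sigma_j$ vanishes for $j=0$. For $j\ge1$, it is at most $Kt_c|T_c|$ if $c$ is not $(j-1)$-heavy, and it is always at most $\nu_{j-1}$. The same argument gives $\sum_cw_ct_c\sigma_j\le2K+2\sqrt M$.

So the first sum in (4) is at most $10K+10\sqrt M$.

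**The second sum in (4).** Layers with $t_c<\tau_J$ contribute nothing. Assign each other layer the index $j\in\{0,\dots,J-1\}$ with $\tau_{j+1}\le t_c<\tau_j$. Then $\{r\le t_c\}\subseteq\overline{S_j}$, so the layer contributes at most $w_c\nu_j\xi_j(z)$. As before, (i) and (3) give

$$\sum_{c\text{ not }j\text{-heavy}}w_c\nu_j\le2K. \tag{6}$$

Put each layer in the first of the following cases that applies.

1. *The layer is $j$-heavy.* By (ii) and Cauchy-Schwarz, these layers contribute at most $2\xi(z)$.

2. *$\nu_j\le t_c|T_c|$.* Since $\xi_j\le\xi$, inequality (3) bounds their contribution by $2\xi(z)$.

3. *$t_c|U_j|<\nu_j$.* Then $|U_j|<\nu_j/\tau_{j+1}=\sigma_{j+1}$. So either $U_j$ is empty, or $j$ is active and $\theta_j>t_c$. In both cases $\{r\le t_c\}\subseteq\overline{U_j}$, and the layer contributes at most $Kw_c\nu_j$. By (6), the total is at most $2K^2$.

4. *None of the above.* Then $|T_c|<|U_j|$. Let $G_j$ be the set of such layers with index $j$, and put $x_j=w(G_j)\nu_j$. If $G_j$ is nonempty, apply the minimality of $U_j$ to its largest set $T_c$. This gives one $z'\in P$ with $z'(\overline{T_c})>K\nu_j$ for all $c\in G_j$. By (3), $x_j\le1/K$. By (6), $\sum_jx_j\le2K$. Hence $\sum_jx_j^2\le2$, and these layers contribute at most $\sqrt2\,\xi(z)$.

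The second sum is thus at most $2K^2+6\xi(z)$. Substituting both bounds in (4) proves the lemma. ∎

### D.3 Removing the Distribution

Let $\mathcal M$ be the finite set of distributions on $Z$ whose masses are all positive multiples of $1/(2|Z|)$. Every distribution $\pi$ on $Z$ satisfies $\pi\le2\mu$ for some $\mu\in\mathcal M$. To find one, give $z$ the mass $(\lfloor|Z|\pi(z)\rfloor+1)/(2|Z|)$ and put any remainder on one vertex.

Set $R=1+10K+2K^2+22\sqrt M$. Take any finite family of pairs $(\ell,z)$ with $\ell$ normalized and $z\in Z$. Given a distribution on the family, let $\pi$ be its marginal on $Z$ and choose $\mu$ as above. By Lemma 9, the expected loss of $g^\mu$ is at most $R$. Von Neumann's minimax theorem for finite games now gives a random $\mu\in\mathcal M$ such that

$$\mathbb E\,L_\ell(z,g^\mu)\le R\quad\text{for every pair in the family.}$$

Let $g_i$ be a median of $g_i^\mu$, chosen among its possible values. Each $\ell_y$ is monotone and nonnegative, so $\ell_y(g_i)\le2\,\mathbb E\,\ell_y(g_i^\mu)$. Hence $L_\ell(z,g)\le2R$ throughout the family.

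This $g$ lies in the finite set $\Gamma=\prod_i\{g_i^\mu:\mu\in\mathcal M\}$, which does not depend on the family. Suppose every element of $\Gamma$ had loss above $2R$ on some pair. Collecting one pair for each element would give a finite family contradicting what we just proved.

So some $g\in\Gamma$ has loss at most $2R$ for every normalized loss and every vertex, and hence on all of $P$. Choose $K=\lceil(\log n)^{1/5}\rceil+1$. Then $K^2=O((\log n)^{2/5})$ and $M=O(\log n/\log\log n)$, which proves Theorem 5. ∎

## E The General Upper Bound (Theorem 6)

All sums over $(i,y)$ in this section are restricted to $\Omega$.

The set $\operatorname{conv}\{z^2:z\in P\}$ is compact and contains a vector that is positive on $\Omega$. So the maximizer $u$ exists and is positive on $\Omega$. For $z\in P$, first-order optimality in the direction $z^2-u$ gives

$$\sum_{i,y}z_{iy}^2/u_{iy}\le|\Omega|\le nk. \tag{7}$$

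Fix a proper loss and a prediction $g'$ with $W_\ell(g')<\infty$. Write $a_i=\ell(g_i')$, $b_i=\ell(g_i)$ and $\gamma=\sqrt u$. Since $g_i$ is proportional to $\gamma_i$, properness gives $\gamma_i\cdot b_i\le\gamma_i\cdot a_i$. Therefore

$$\sum_{i,y}u_{iy}b_{iy}^2\le\sum_i(\gamma_i\cdot b_i)^2\le\sum_i(\gamma_i\cdot a_i)^2\le k\sum_{i,y}u_{iy}a_{iy}^2.$$

Because $u$ is a convex combination of squared labelings,

$$\sum_{i,y}u_{iy}a_{iy}^2\le\max_{z\in P}\sum_{i,y}(z_{iy}a_{iy})^2\le W_\ell(g')^2.$$

By Cauchy-Schwarz and (7), every $z\in P$ satisfies

$$L_\ell(z,g)=\sum_{i,y}\frac{z_{iy}}{\gamma_{iy}}\,\gamma_{iy}b_{iy}\le\sqrt{nk}\cdot\sqrt k\,W_\ell(g').$$

Take the infimum over $g'$. ∎

## F The Lower Bound for Three or More Classes (Theorem 7)

Put $k_1=\lceil k/4\rceil$ and $k_0=k-k_1$. Then $k_1\le k_0\le3k_1$ and $k_0k_1\ge k^2/8$. Let $Y_0=\{1,\dots,k_0\}$, and let $Y_1$ contain the other classes.

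Let $M\ge4$ be the power of two with $9M\le n<18M$. Define

$$C=\sqrt{k_0k_1M}.$$

Then $C>k_0\ge k_1$ and $C\ge k\sqrt n/12$. We call $1,\dots,M$ the *main points*. The index $j$ always denotes a main point.

### F.1 A Sufficient Condition

Suppose each point $i$ has a nonzero vector $v_i\in[0,\infty)^k$, which is strictly positive at the main points. For any labeling or prediction, write $\hat z_{jy}=z_{jy}/v_{jy}$ and $\hat z_j(Y)=\sum_{y\in Y}\hat z_{jy}$.

**Lemma 10.** *Suppose the following hold for some $\kappa\ge1$ and $\delta\le1/(nM^2C)$.*

*(a) Every $z\in P$ satisfies $z_i\le v_i$ for all $i$, $\hat z_j(Y_0)\le\kappa$ for all $j$, and $\sum_j\hat z_j(Y_1)\le1$.*

*(b) For each $j$ and $y\in[k]$, some $z\in P$ has $\hat z_{jy}=1$. For any $y_1,\dots,y_M\in Y_0$, some $z\in P$ has $\hat z_{jy_j}=1$ for all $j$.*

*(c) For each $j$ and each point $i\ne j$, there is a class $y$ with $v_{iy}\le\delta v_{jy}$ such that $y\in Y_0$ or $Y_1=\{y\}$.*

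*Then every prediction has ratio at least $C/(\kappa+1)$.*

*Proof.* Let $f_{jy}=e_y/v_{jy}$. For each $j$ define two proper losses by their actions.

| Loss | Safe action | Other actions |
|---|---|---|
| $\ell^j$ | $\sum_{y\in Y_0}f_{jy}$ | $Cf_{jy}$ for $y\in[k]$ |
| $\tilde\ell^j$ | $\sum_{y\in Y_1}f_{jy}$ | $(C/M)f_{jy}$ for $y\in Y_0$ |

Ties are broken against the safe action. Put $\tilde\ell=\sum_j\tilde\ell^j$.

To bound $V_{\ell^j}$, predict proportionally to $v_i$ at each point $i$. At point $j$ the safe action is chosen because $k_0<C$, and it costs at most $\kappa$. At a point $i\neq j$, conditions (a) and (c) show that the chosen action $a$ satisfies $z_i\cdot a\le v_i\cdot a\le C\delta$. Thus $V_{\ell^j}\le\kappa+1$.

To bound $V_{\tilde\ell}$, let $v_i'$ be $v_i$ with its $Y_1$ coordinates divided by $M$, and predict proportionally to $v_i'$. At point $j$, the loss $\tilde\ell^j$ chooses its safe action because $k_1/M<C/M$. By (a), these $M$ actions cost at most 1 in total.

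Now let $i\ne j$, and take $y$ from (c). One action of $\tilde\ell^j$ is $f_{jy}$ times a number at most $C$. So the action $a$ that it chooses at $i$ satisfies $z_i\cdot a\le Mv_i'\cdot a\le MC\delta$. There are at most $nM$ such pairs $(i,j)$. Thus $V_{\tilde\ell}\le2\le\kappa+1$.

Finally, fix any prediction $g$. If some $\ell^j(g_j)$ is not the safe action, then (b) gives $W_{\ell^j}(g)\ge C$.

Otherwise $\hat g_j(Y_0)<C\hat g_j(Y_1)/k_1$ for every $j$. It follows that

$$\min_{y\in Y_0}\frac CM\hat g_{jy}\le\frac{C}{Mk_0}\hat g_j(Y_0)<\frac{C^2}{Mk_0k_1}\hat g_j(Y_1)=\hat g_j(Y_1).$$

So for every $j$ we have $\tilde\ell^j(g_j)=(C/M)f_{jy_j}$ for some $y_j\in Y_0$. By (b), $W_{\tilde\ell}(g)\ge C$. ∎

We now construct instances satisfying the lemma with $\kappa=3$, which gives the bound $C/4\ge k\sqrt n/48$.

A rule that predicts on one point can bound any single coordinate $z_{iy}$. In each construction, we require $z_{iy}=0$ for $i>M$ and $y\in Y_0\setminus\{1\}$. At those points, $v_i$ is 0 on $Y_0\setminus\{1\}$ and 1 on the other classes.

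### F.2 Four or More Classes

Here $k_0\ge3$. Put $\delta=1/(nM^2C)$ and set

$$v_{j2}=\delta^j,\qquad v_{j3}=\delta^{M+1-j},\qquad v_{jy}=1/k\quad(y\in Y_1).$$

The other coordinates of $v_j$ are 1. Impose $z_j\le v_j$, together with

$$z_{M+1,1}\le1-\frac{k_1-1}k,\qquad z_{M+1,y}+\sum_jz_{jy}=\frac1k\quad(y\in Y_1).$$

All of these constraints have the form (1).

Point $M+1$ has mass at least $(k_1-1)/k$ on $Y_1$. So the main points have total mass at most $1/k$ on $Y_1$. In $\hat z_j(Y_0)$, classes 2 and 3 contribute at most 1 each, and the remaining classes contribute at most 1 together. This proves (a) with $\kappa=3$.

For (b), give the specified coordinates their values $v_{jy}$, and put all other mass at the main points on class 1. The equations determine $z_{M+1,y}\in\{0,1/k\}$ for $y\in Y_1$, and at most one of these is zero. Put all remaining mass on class 1. The resulting labeling lies in $P$.

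For (c), use class 2 when $i>j$ and class 3 when $i<j$.

### F.3 Three Classes

Now $Y_0=\{1,2\}$ and $Y_1=\{3\}$. Class 3 must take over the task of separating the main points. We therefore need a constraint on $\sum_jz_{j3}/v_{j3}$ with rapidly growing coefficients. A Hadamard matrix produces them with only $O(M)$ additional points.

Let $N=4M$ and $\delta=N^{-4}$. This choice is allowed because $nM^2C\le18M^3\sqrt{2M}\le N^4$. Set

$$v_j=\big(1,\ \delta^{M+1-j},\ N^{1-4j}/4\big),$$

and impose $z_{j2}\le v_{j2}$.

Since $N$ is a power of two, Sylvester's construction gives an $N\times N$ matrix $Q$ with entries $\pm1$ and $Q^\top Q=NI$.

Each point $i>M$ carries one variable

$$z_{i3}-\tfrac12=\tfrac12-z_{i1}\in[-\tfrac12,\tfrac12].$$

By predicting class 3 or class 1, a rule can use this variable with either sign. There are at least $8M=2N$ such points. Name $2N$ of their variables $w_1,\dots,w_N$ and $x_1,\dots,x_N$.

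Put $\zeta_{4j}=z_{j3}$, and put $\zeta_a=0$ when $4\nmid a$. Impose

$$x=Qw,\qquad w_a=\zeta_a+(Q^\top x)_{a+1}\quad(a<N),\qquad w_N=\zeta_N,\qquad w_1\le\tfrac14.$$

Each scalar constraint uses each point at most once. Its coefficients are $\pm1$, and it can be written with coefficient $+1$ on the main point, if one occurs. So it has the form (1).

The equations give $w_a=\zeta_a+Nw_{a+1}$ for $a<N$. Hence

$$w_1=\sum_jN^{4j-1}z_{j3}=\frac14\sum_j\hat z_{j3}.$$

So $\sum_j\hat z_{j3}\le1$. Also $\hat z_j(Y_0)\le2$, which completes (a).

Conversely, take nonnegative values $z_{j3}$ with $\sum_j\hat z_{j3}\le1$. Define $w$ by the recurrence and put $x=Qw$. Then $0\le w_a\le N^{1-a}/4$ and $|x_a|\le\sum_bw_b\le1/2$. All variables are in range, so these values extend to a labeling in $P$. Condition (b) follows by putting unused mass at the main points on class 1.

For (c), use class 2 when $i<j$ or $i>M$, and class 3 when $j<i\le M$. This completes the first claim of Theorem 7.

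### F.4 Polynomially Bounded Numbers

Suppose $k\ge4\log_2n$, and put $m=\log_2M$. Then $m+2\le\log_2n$ and $k_0\ge2m+1$. We change only the $Y_0$ coordinates of the vectors $v_j$ in Section F.2.

Give the main points distinct $m$-bit strings. Index $2m$ classes of $Y_0\setminus\{1\}$ by pairs $(a,b)\in[m]\times\{0,1\}$. Set $v_{j,(a,b)}=\delta$ when bit $a$ of the string of $j$ differs from $b$. Set all other $Y_0$ coordinates of $v_j$ to 1.

Condition (a) now holds with $\kappa=m+1$, and the proof of (b) is unchanged. For (c), if $i$ is a main point, choose a position $a$ where the strings of $i$ and $j$ differ. If $i>M$, choose any position $a$. In both cases use the class $(a,b)$, where $b$ is bit $a$ of the string of $j$.

Lemma 10 gives the ratio

$$\frac{C}{m+2}\ge\frac{k\sqrt n}{12\log_2n}.$$

Every coordinate of every $v_j$ is $1$, $1/k$ or $\delta$. So all nonzero interval endpoints and costs, and their reciprocals, are polynomially bounded in $n$ and $k$. ∎
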